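# The Boolean Solution Problem with Unary Unknowns: Which Background Theories Provide Witnesses?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Algebra of Logic*, an equation could be solved as soon as the result of eliminating its unknowns was valid. This criterion of Schröder fails in first-order logic, but it survives for relational monadic formulas if solutions may have existentially quantified individual parameters. We determine the background theories over a finite vocabulary for which it holds with such parameters, when the unknowns are unary and problems may mention additional unary predicates. These are exactly the theories whose models split definably into finitely many layers and into cells with at most one element per layer, such that all relations are determined by layers and by membership in a common cell. They are also exactly the theories modulo which every existential monadic second-order formula has a first-order witness with parameters. The sentences that axiomatize such a theory form a recursively enumerable, undecidable set, and modulo each of them the solvability of these problems is decidable.

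## 1 Introduction

Schröder [17] studied two tasks side by side: eliminating an unknown from a logical equation, and finding a value for it. In propositional logic they are tied together by what we call *Schröder's criterion*: a formula $F[\mathbf p]$ can be made valid by substituting formulas for $\mathbf p$ if and only if $\exists\mathbf p\,F$ is valid. Behmann showed that elimination always succeeds for relational monadic formulas with equality [3] and later investigated their solution problem [4]. Eberhard, Hetzl and Weller [7] constructed *witnesses*, that is, formulas $G$ with $\exists p\,F[p]\equiv F[G]$, for quantifier-free $F$.

Wernhard [19] developed the solution problem within predicate logic and called formula classes that obey the criterion *SOL-witnessed*. By combining the techniques of [3] and [7], he obtained witnesses for relational monadic formulas under a *relaxed* notion of substitutibility, in which a witness may refer to existentially quantified individuals. More recent work extracts witnesses from SCAN derivations, also in the presence of background theories [1], solves Horn formula equations by fixed points [9], and constructs most general solutions modulo theories with quantifier elimination [18].

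These results give sufficient conditions. Here we ask the converse question for the monadic case. Suppose that the unknowns remain unary, while the given predicates have arbitrary arities and are constrained by a theory $T$. For which $T$ does every problem still have a witness in the relaxed sense? The answer depends on small details. If $T$ describes an infinite set of disjoint *directed* edges, witnesses always exist. If the edges are *undirected*, the problem "$p$ contains one endpoint of each edge" can be satisfied in every model, but no formula solves it.

We answer the question for all theories over a finite vocabulary (Theorem 9). The only way to go beyond monadic structures is to replace their points by cells of bounded size whose members can be told apart by formulas. The same theories are characterized by Schröder's criterion, for problems that may mention additional unary predicates. There are just two obstructions: a successor function that becomes definable after adding unary predicates, and a definable equivalence relation without a definable transversal.

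Elimination *without* witnesses has been studied on classes of finite graphs, where, under suitable closure assumptions, it is governed by tree-depth and shrub-depth [8, 12]. The role of long definable paths is familiar from that setting [13]. Choice and uniformization by monadic *second-order* formulas have been classified for trees [11]. Our proof uses the theory of monadic stability of Baldwin and Shelah [2], in the presentation of Braunfeld and Laskowski [5], and Laskowski's theory of mutual algebraicity [10]. To our knowledge, neither has been applied to the solution problem before.

Section 2 fixes notation and collects the results that we import. Section 3 states the characterization, which is proven in Sects. 4–6. Computational consequences and the need for the hypotheses are discussed in Sect. 7, and Sect. 8 concludes.

## 2 Notation and Preliminaries

### 2.1 Notational Conventions

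We use first-order logic with equality. Second-order quantifiers range over all relations. Unless stated otherwise, $\Sigma$ is a *finite* set of predicates and $T$ is an arbitrary set of first-order $\Sigma$-sentences. Functions and constants can be accommodated through their graphs.

*Definable* means first-order definable with parameters. A *monadic expansion* of a structure is an expansion by finitely many unary predicates. In a monadic expansion, a parameter can be traded for a predicate that holds only of it. A *transversal* of an equivalence relation is a subset of its domain that has exactly one member in each class. The *support* of a permutation is the set of elements that it moves.

### 2.2 Solutions and Witnesses with Parameters

**Definition 1 (Monadic Solution Problem).** A *monadic solution problem (monadic SP)* $F[\mathbf p]$ consists of a first-order formula $F$ and a sequence $\mathbf p$ of distinct unary predicates outside $\Sigma$, the *unknowns*. Besides members of $\Sigma$ and $\mathbf p$, the formula may contain free individual symbols and further unary predicates, called *side predicates*. The SP is *pure* if it has no side predicates.

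An *interpretation* for the SP is a model of $T$ together with values for the side predicates and the free individual symbols. Entailment from $T$ refers to all interpretations.

A *candidate* is a sequence $\mathbf G$ of first-order formulas $G_i(x,\mathbf u)$, one for each unknown. Here $x$ and the members of $\mathbf u$ are fresh individual symbols. The $G_i$ may also use $\Sigma$ and the free symbols of $F$ other than $\mathbf p$. We write $F[\mathbf G]$ for the result of replacing each atom $p_i(t)$ by $G_i(t,\mathbf u)$, with bound symbols renamed where necessary. The following definition is our rendering of relaxed substitutibility [19, Sect. 7.4].

**Definition 2 (Solution and Witness Modulo a Theory).** A candidate $\mathbf G$ is a *solution* of $F[\mathbf p]$ modulo $T$ if $T\models\exists\mathbf u\,F[\mathbf G]$. It is a *witness* modulo $T$ if
$$T\models \exists\mathbf p\,F\leftrightarrow\exists\mathbf u\,F[\mathbf G].$$

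The existence of a witness can be checked one interpretation at a time.

**Proposition 3 (Witnesses in Terms of Definable Sets).** *A monadic SP $F[\mathbf p]$ has a witness modulo $T$ if and only if, in every interpretation that satisfies $\exists\mathbf p\,F$, some definable values of $\mathbf p$ satisfy $F$.*

*Proof.* Left-to-right is immediate. Right-to-left: The set consisting of $T$, $F$ and the formulas $\neg\exists\mathbf u\,F[\mathbf G]$ for all candidates $\mathbf G$ is unsatisfiable. By compactness there are candidates $\mathbf G^1,\dots,\mathbf G^k$, w.l.o.g. with the same $\mathbf u$, such that $T\models F\to\exists\mathbf u\bigvee_j F[\mathbf G^j]$. Let
$$G_i=\bigvee_{j=1}^k\Big(\bigwedge_{l<j}\neg F[\mathbf G^l]\wedge F[\mathbf G^j]\wedge G^j_i\Big).$$
If, for given values of $\mathbf u$, the index $j$ is the least one for which $F[\mathbf G^j]$ holds, then $\mathbf G$ and $\mathbf G^j$ define the same sets. Hence $\mathbf G$ is a witness. ∎

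The case distinction in this proof is the combination technique of [7]; see also [19, Sect. 7.3].

### 2.3 Background: Stability and Mutual Algebraicity

In this subsection $T$ is complete and has infinite models. It is *stable* if no formula $\varphi$ has the *order property*, that is, no model contains tuples $\bar a_i,\bar b_j$ ($i,j\in\mathbb N$) such that $\varphi(\bar a_i,\bar b_j)$ holds exactly for $i\le j$. It is *monadically stable* if all monadic expansions of its models have stable theories.

As usual, we work in a sufficiently saturated and homogeneous model $\mathfrak C$, and $M$ denotes a small elementary substructure. We write $\bar a\equiv_M\bar a'$ if the two tuples have the same type over $M$, and $A\downarrow_D B$ for forking independence over $D$.

**Fact 4 (Independence over Models** [16, Chaps. II, III]**).** *Let $T$ be stable. Then independence is symmetric, monotone and of finite character, and $A\downarrow_D B\cup B'$ implies $A\downarrow_{D\cup B'}B$. Moreover:*

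1. *$A\downarrow_M B$ holds if and only if every formula over $M\cup B$ that is satisfied by a tuple from $A$ is satisfied by a tuple from $M$.*
2. *For all $\bar a$ and small $B$ there is $\bar a'\equiv_M\bar a$ with $\bar a'\downarrow_M B$. The type of $\bar a'$ over $M\cup B$ is unique.*
3. *For each $\varphi(\bar x,\bar y)$ there is a formula $\psi(\bar y,\bar v)$ with the following property. For all $M$ and $\bar a$ there is $\bar c$ in $M$ such that $\varphi(\bar a,\bar y)$ and $\psi(\bar y,\bar c)$ agree on $M$. For any such $\bar c$, they agree on every $\bar b$ with $\bar a\downarrow_M\bar b$.*

**Fact 5 (Monadic Stability** [2], [5, Theorem 3.2(2), Fact 2.8]**).**

1. *If $T$ is not monadically stable, then some monadic expansion of a model of $T$ defines a copy of $(\mathbb Q,<)$ on a set of elements.*
2. *If $T$ is monadically stable, then it is totally trivial: $A\downarrow_D B$ and $A\downarrow_D B'$ imply $A\downarrow_D B\cup B'$. In addition, dependence over any set $D$ is a transitive relation on single elements.*

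A set of $k$-tuples is *mutually algebraic* if there is a finite bound on the number of its tuples in which any one element occurs. The theory $T$ is *weakly minimal* if, for all models $M\preceq N$, each non-algebraic 1-type over $M$ has exactly one non-algebraic extension to $N$.

**Fact 6 (Mutual Algebraicity** [10, Theorem 3.3], [5, Fact 2.5]**).** *If $T$ is weakly minimal and totally trivial, then in each model every formula $\varphi(\bar x)$ is equivalent to a Boolean combination of conditions $\bar x'\in Y$, where $\bar x'$ consists of variables from $\bar x$ and $Y$ is a definable mutually algebraic set.*

## 3 Characterizing the Theories that Provide Witnesses

### 3.1 Layerings, Shifts and Transversals

The characterization involves one structural notion and two conditions on definability.

**Definition 7 (Layering).** A *layering* of a $\Sigma$-structure consists of a partition of its universe into finitely many *layers* $U_1,\dots,U_m$ and an equivalence relation $E$ on the universe, whose classes are called *cells*, such that:

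- (L1) Each cell contains at most one element of each layer.
- (L2) For each $R\in\Sigma$, the truth value of $R(a_1\dots a_n)$ depends only on the layers of $a_1,\dots,a_n$ and on the set of pairs $(i,j)$ with $E(a_i,a_j)$.

The layering is *definable* if $E$ and all layers are definable. The *shape* of a cell is the set of layers that it meets.

Splitting layers into finitely many parts preserves (L1) and (L2). The countably infinite structures with a layering are the *cellular* structures of Schmerl [15]; see also [6]. Definability of the layering is a further restriction, as Example 11 will show.

**Definition 8 (Shift-Free Theory, Theory with Transversals).** A *shift* in a structure is an injective, non-surjective map $S:V\to V$ on a set $V$ of elements. A theory is *shift-free* if no monadic expansion of any of its models has a definable shift. It *has transversals* if, in each of its models, every definable equivalence relation on a set of elements has a definable transversal.

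### 3.2 The Characterization

**Theorem 9 (Witnessed Theories).** *Let $T$ be a theory over a finite vocabulary. With solutions and witnesses as in Definition 2, the following statements are equivalent.*

- *(a) Every pure monadic SP has a witness modulo $T$.*
- *(b) Every monadic SP has a witness modulo $T$.*
- *(c) Every monadic SP $F[\mathbf p]$ with $T\models\exists\mathbf p\,F$ has a solution modulo $T$.*
- *(d) $T$ is shift-free and has transversals.*
- *(e) Every model of $T$ has a definable layering.*

We call such a theory *witnessed*. Statement (c) is Schröder's criterion. Clearly (b) implies (a) and (c). We prove (e)⇒(b) in Sect. 4, (a)⇒(d) and (c)⇒(d) in Sect. 5, and (d)⇒(e) in Sect. 6.

The implication from (c) to (b) cannot be obtained just by solving $F[\mathbf q]\to F[\mathbf p]$ for fresh $\mathbf q$. A solution may mention side predicates, so $\mathbf q$ itself solves that problem.

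**Example 10 (Relational Monadic Formulas).** If all members of $\Sigma$ are unary, take equality as $E$ and the minimal nonempty Boolean combinations of the predicates as layers. Every theory over $\Sigma$ is therefore witnessed. This is the case treated in [19, Sect. 7.4].

**Example 11 (Copies of a Finite Graph).** Let $H$ be a finite connected graph, directed or undirected, and let $T$ state that the structure is a disjoint union of infinitely many copies of $H$. Then $T$ is witnessed if and only if $H$ has no nontrivial automorphism.

If $H$ has none, take the copies as cells and the positions within $H$ as layers. Otherwise, let $D$ be the definable set of elements that are moved by an automorphism of their own copy. Suppose that "being in the same copy" has a definable transversal on $D$. In a copy that contains no parameter of the definition, an automorphism moves the selected element while fixing all other copies, which is a contradiction.

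## 4 Constructing Witnesses from a Layering

The construction applies to cells the counting argument on which Behmann's elimination method rests. Consider structures for the vocabulary $E,U_1,\dots,U_m,\mathbf p$ in which $E$ is an equivalence relation, the $U_i$ form a partition, and (L1) holds. The *pattern* of a cell is its isomorphism type in this vocabulary. It consists of the shape and the values of $\mathbf p$ at each layer of the shape. There are finitely many patterns.

**Proposition 12 (Counting Cells).** *Suppose that, for each pattern, two such structures either have equally many cells of that pattern or both have at least $q$. Then they satisfy the same sentences of quantifier rank at most $q$.*

*Proof.* In the $q$-round Ehrenfeucht–Fraïssé game, Duplicator pairs each newly visited cell with an unvisited cell of the same pattern in the other structure. Within paired cells she answers with the element of the same layer. ∎

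**Proposition 13 (Witnesses from Layerings).** *Statement (e) implies (b).*

*Proof.* We apply Prop. 3. Fix an interpretation, a definable layering of it, and sets $\mathbf P$ that satisfy $F$. Split the layers such that each side predicate is a union of layers and the value of each free individual symbol forms a layer of its own. By (L2), each $\Sigma$-atom is equivalent to a quantifier-free formula in $E$ and the layers. Hence, for all values of $\mathbf p$, the formula $F$ is equivalent in this interpretation to a single sentence in $E$, the layers and $\mathbf p$. Let $q$ be its quantifier rank.

For each shape that occurs infinitely often, choose a *default* pattern of this shape that occurs infinitely often under $\mathbf P$. We retain the values of $\mathbf P$ on finitely many cells:

- all cells whose shape occurs only finitely often;
- for each non-default pattern of the other shapes, $q$ cells with that pattern, or all of them if there are fewer.

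Every remaining cell receives the default pattern of its shape. By Prop. 12 the resulting sets satisfy $F$. With finitely many exceptions, membership of an element in these sets is determined by its layer and the shape of its cell. They are therefore definable. ∎

## 5 Necessary Conditions

Both implications in this section use the *transversal problem* of a formula $\eta(y,z)$. This is the SP that expresses: if $\eta$ is an equivalence relation on $\{y\mid\eta(y,y)\}$, then $p$ is a transversal of it. By the axiom of choice it can be satisfied in every interpretation.

**Proposition 14 (Consequences of Witnesses for Pure Problems).** *Statement (a) implies (d).*

*Proof.* Witnesses for the pure transversal problems show that $T$ has transversals.

Suppose that a model $M$, expanded by unary predicates $\mathbf p$, has a definable shift. That the formulas in question define a shift is a first-order statement. With $\mathbf p$ as unknowns it is a pure SP, so by Prop. 3 it holds for some definable values of $\mathbf p$. Thus $M$ itself has a definable shift $S:V\to V$.

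Choose $a\in V\setminus S(V)$. The set $C=\{S^ia\mid i\in\mathbb N\}$ is infinite. Consider the pure SP
$$p(a)\wedge\forall y\,(V(y)\wedge p(y)\to p(Sy))\wedge\neg p(z),$$
where $a$, $z$ and the parameters of $S$ and $V$ are represented by free individual symbols. In each elementary extension of $M$, it can be satisfied exactly for $z\notin C$. A witness thus yields one first-order formula that defines the same infinite set $C$ in every elementary extension of $M$. This contradicts compactness. ∎

For Schröder's criterion we may only use problems that can be satisfied in all interpretations.

**Proposition 15 (Consequences of Schröder's Criterion).** *Statement (c) implies (d).*

*Proof.* Applying (c) to transversal problems gives:

(∗) In every monadic expansion of a model of $T$, every definable equivalence relation on a set of elements has a definable transversal.

In particular, $T$ has transversals.

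We next show that each completion of $T$ with infinite models is monadically stable. Otherwise, by Fact 5.1, a monadic expansion of a model defines an infinite linear order $<$ on a set of elements, w.l.o.g. without parameters. Add Skolem functions. By the Ehrenfeucht–Mostowski theorem, the resulting theory has a model $N$ that is generated by an increasing indiscernible sequence $(a_i)_{i\in\mathbb Q}$, and every automorphism of $(\mathbb Q,<)$ induces an automorphism of $N$.

Name the sets $Q=\{a_i\mid i\in\mathbb Z\}$ and $Q'=\{a_i\mid i\notin\mathbb Z\}$. Call two members of $Q'$ equivalent if no member of $Q$ lies between them. By (∗) this relation has a definable transversal, whose parameters are generated by finitely many $a_i$. Choose $k\in\mathbb Z$ such that none of their indices lies in $(k,k+1)$. Some automorphism of $\mathbb Q$ moves all points of this interval and no others. The induced automorphism of $N$ preserves all predicates, the parameters and the class $\{a_i\mid k<i<k+1\}$, but it moves the element selected from that class. This is a contradiction.

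Now suppose that a monadic expansion of a model has a definable shift $S:V\to V$. Consider the SP which expresses that, if $S$ is an injective map from $V$ to $V$, $a\in V\setminus S(V)$ and $z\in V$, then
$$p(a)\wedge\neg p(Sz)\wedge\forall y\,\big(V(y)\wedge y\ne z\to(p(y)\leftrightarrow p(Sy))\big).$$
It can be satisfied in every interpretation. If the antecedent holds, take $\{S^ia\mid i\le j\}$ when $z=S^ja$, and $\{S^ia\mid i\in\mathbb N\}$ when $z$ is not of this form.

By (c) the SP has a solution $G(x,z,\mathbf u)$, where we display $z$ and suppress the other free symbols. In the given expansion, fix $a\in V\setminus S(V)$. For each $j$ there are then values $\mathbf u_j$ such that $G(S^ia,S^ja,\mathbf u_j)$ holds exactly for $i\le j$. So $G$ has the order property, contradicting monadic stability. ∎

## 6 Constructing a Layering

This section proves that (d) implies (e). A finite structure has a definable layering with singleton layers and cells, and (d) is inherited by completions. *We therefore assume throughout the section that $T$ is complete, has infinite models and satisfies (d).*

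The elements outside an elementary substructure fall into independent components. Shift-freeness will show that these are definable and cannot be refined indefinitely. An infinite component would then contain two finite parts that can be exchanged, which the existence of transversals rules out.

### 6.1 Distances and Components

**Proposition 16 (Consequences of Shift-Freeness).**

1. *$T$ is monadically stable.*
2. *For each formula $\gamma(x,y)$ over $\Sigma$ and unary predicates there is a number $r$ with the following property. Whenever $\gamma$ defines an undirected graph in a monadic expansion of a model of $T$, any two connected vertices have distance at most $r$.*

*Proof.* (1) Otherwise Fact 5.1 provides a definable copy of $(\mathbb Q,<)$. After naming $\mathbb N$ by a further predicate, its successor function is a definable shift.

(2) Otherwise there are arbitrarily long shortest paths, and these are induced paths. By compactness, $\gamma$ has an infinite induced path $v_0,v_1,\dots$ in some monadic expansion of a model. Name the three sets $\{v_i\mid i\equiv j \bmod 3\}$. Then $v_i\mapsto v_{i+1}$ is a definable shift. ∎

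By Facts 4 and 5.2, dependence over $M$ is an equivalence relation on $\mathfrak C\setminus M$. We call its classes *$M$-components*. They have two basic properties.

- (C1) $A\downarrow_M B$ holds if and only if no $M$-component meets both $A$ and $B$.
- (C2) If $M\preceq M'$, then each $M'$-component is contained in an $M$-component.

Property (C1) follows from total triviality, symmetry and finite character. For (C2), let $a,b\notin M'$ lie in different $M$-components, and let $K$ be that of $a$. By (C1) the sets $\{a\}\cup(M'\cap K)$ and $\{b\}\cup(M'\setminus K)$ are independent over $M$. Moving both parts of $M'$ into the base gives $a\downarrow_{M'}b$.

### 6.2 A Uniform Description of Components

A *pair* $(N,M)$ is a structure $N\preceq\mathfrak C$ expanded by a unary predicate for a small $M\preceq N$. Pairs are monadic expansions, so Prop. 16.2 applies to them.

**Proposition 17 (Describing and Exchanging Components).**

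1. *There is a formula $\varepsilon(x,y)$ in the vocabulary of pairs such that, in every pair $(N,M)$, it holds only of elements that lie in a common $M$-component. If $N=\mathfrak C$, it holds of all such elements.*
2. *Let $\sigma$ be an automorphism of $\mathfrak C$ that fixes $M$ pointwise and maps an $M$-component $K$ to a different one. Then the permutation that acts as $\sigma$ on $K$, as $\sigma^{-1}$ on $\sigma(K)$ and as the identity elsewhere is an automorphism.*

*Proof.* Let $n\ge2$ bound the arities in $\Sigma$. For a tuple or finite set $A$ outside $M$, let $\operatorname{at}(A)$ be its atomic type over $M$. For a set, the variables of this type are indexed by its elements. We proceed in four steps.

*Step 1: Products of atomic types.* We claim that, if $\bar a\downarrow_M\bar b$, then $\operatorname{at}(\bar a\bar b)$ is determined by $\operatorname{at}(\bar a)$ and $\operatorname{at}(\bar b)$.

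First let $\operatorname{at}(\bar a)=\operatorname{at}(\bar a')$ and $\bar b\downarrow_M\bar a\bar a'$. An atomic formula over $M$ that distinguishes $\bar a\bar b$ from $\bar a'\bar b$ would, by Fact 4.1, distinguish $\bar a\bar m$ from $\bar a'\bar m$ for some $\bar m$ in $M$. Hence $\operatorname{at}(\bar a\bar b)=\operatorname{at}(\bar a'\bar b)$.

Now let $\bar a\downarrow_M\bar b$ and $\bar a'\downarrow_M\bar b'$, with $\operatorname{at}(\bar a)=\operatorname{at}(\bar a')$ and $\operatorname{at}(\bar b)=\operatorname{at}(\bar b')$. Choose $\bar a''\equiv_M\bar a$ independent of $\bar b\bar b'$. Three applications of the first case, justified by (C1), give
$$\operatorname{at}(\bar a\bar b)=\operatorname{at}(\bar a''\bar b)=\operatorname{at}(\bar a''\bar b')=\operatorname{at}(\bar a'\bar b').$$

For disjoint $A$ and $B$ we can thus write $\operatorname{at}(A)\otimes\operatorname{at}(B)$ for the atomic type of independent realizations of the two factors. By (C1), an iterated product is the atomic type of pairwise independent realizations. So the product is commutative and associative, and it commutes with restriction to subsets of the variables.

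*Step 2: A graph.* A *knot* is a nonempty set $A$ of at most $n$ elements outside $M$ that has no partition into nonempty sets $A_1,A_2$ with
$$\operatorname{at}(A)=\operatorname{at}(A_1)\otimes\operatorname{at}(A_2).\tag{1}$$
Let $\Gamma$ be the graph on $\mathfrak C\setminus M$ that joins distinct members of a common knot, and call its connected components *blocks*. By (C1) each knot, and hence each block, lies within one $M$-component.

For every nonempty set $A$ of at most $n$ elements outside $M$ it holds that
$$\operatorname{at}(A)=\bigotimes_{B}\operatorname{at}(A\cap B),\tag{2}$$
where $B$ ranges over the blocks and empty factors are omitted. We show this by induction on $|A|$. It is trivial if $A$ meets only one block. Otherwise $A$ is not a knot, so it has a partition satisfying (1). Restricting (1) gives $\operatorname{at}(A\cap B)=\operatorname{at}(A_1\cap B)\otimes\operatorname{at}(A_2\cap B)$. Applying the induction hypothesis to $A_1$ and $A_2$ and regrouping the factors gives (2).

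*Step 3: Blocks are components.* An automorphism $\sigma$ over $M$ permutes the blocks. Suppose that $\sigma(B)\ne B$ for a block $B$. Let $\tau$ act as $\sigma$ on $B$, as $\sigma^{-1}$ on $\sigma(B)$ and as the identity elsewhere. Then $\tau$ fixes $M$, permutes the blocks and preserves atomic types over $M$ within each block. By (2) it preserves all atoms, so it is an automorphism.

Let $a$ and $b$ lie in different blocks. Choose $b'\equiv_M b$ with $b'\downarrow_M ab$. The block of $b'$ contains neither $a$ nor $b$. Exchanging the blocks of $b$ and $b'$ as above gives an automorphism that fixes $M\cup\{a\}$ and maps $b$ to $b'$. Hence $b\downarrow_M a$. Blocks and $M$-components therefore coincide, and part 2 follows.

*Step 4: The graph is uniformly definable.* Let $\bar a,\bar b$ enumerate $A_1,A_2$, and let $\bar w$ be an $n$-tuple of variables. As $\Sigma$ is finite, there are finitely many atomic formulas $\varphi(\bar x,\bar y\bar w)$. For each of them choose $\psi$ according to Fact 4.3. Equation (1) holds if and only if for each $\varphi$ there is $\bar c$ in $M$ such that
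$$\forall\bar y\bar w\in M\,\big(\varphi(\bar a,\bar y\bar w)\leftrightarrow\psi(\bar y\bar w,\bar c)\big)\ \wedge\ \forall\bar w\in M\,\big(\varphi(\bar a,\bar b\bar w)\leftrightarrow\psi(\bar b\bar w,\bar c)\big).$$
Indeed, given the first conjunct, $\psi(\bar b\bar w,\bar c)$ is the truth value of $\varphi(\bar a',\bar b\bar w)$ for any $\bar a'\equiv_M\bar a$ that is independent of $\bar b$.

This condition has the same meaning in every pair $(N,M)$ that contains $\bar a\bar b$. So a single formula $\gamma$, not depending on $M$, defines $\Gamma$ in $(\mathfrak C,M)$ and a subgraph of $\Gamma$ in each $(N,M)$. Take $r$ for $\gamma$ from Prop. 16.2. Let $\varepsilon(x,y)$ state that $x$ and $y$ lie outside $M$ and have $\gamma$-distance at most $r$. This proves part 1. ∎

Przybyszewski and Toruńczyk [14] describe dependence over a model as connectedness for monadically stable graphs, and in terms of flips for higher arities. Proposition 17 is a variation of their idea, arranged such that one formula of the pair defines the graph. Part 2 of the next proposition is similarly related to their bound on separation rank.

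### 6.3 Components Are Definable and Finite

**Proposition 18 (Definability and Termination of Refinement).**

1. *If $K$ is an $M$-component and $b\in K$, then $K$ is definable over $M\cup\{b\}$.*
2. *There is no infinite chain $M_0\preceq M_1\preceq\dots$ with $M_i$-components $K_0\supseteq K_1\supseteq\dots$ such that $M_{i+1}$ meets $K_i$ for all $i$.*

*Proof.* (1) Let $\Psi$ be the set of formulas $\psi(x)$ over $M\cup\{b\}$ that are satisfied by no element of $M$. It is closed under disjunction. By Fact 4.1, $K$ is the union of the sets defined by its members.

Suppose that no member defines $K$. Then $\{\varepsilon(x,b)\}\cup\{\neg\psi(x)\mid\psi\in\Psi\}$ is consistent with the theory of $(\mathfrak C,M)$ with constants for $M\cup\{b\}$. Realize this set in a small model, and embed its $\Sigma$-reduct elementarily into $\mathfrak C$ over $M\cup\{b\}$. We obtain a pair $(N,M')$ with $M\preceq M'$ and an element $a\notin K$ such that $(N,M')\models\varepsilon(a,b)$. By Prop. 17.1, $a$ and $b$ lie in the same $M'$-component. Then (C2) gives $a\in K$, a contradiction.

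(2) Say that a $\Sigma$-formula $\varphi(x,y,\bar w)$ *detects* $(a,b)$ over $M$ if, for some $\bar m$ in $M$, the formula $\varphi(x,b,\bar m)$ is satisfied by $a$ but by no element of $M$. This is a first-order condition on pairs. By Prop. 17.1 and Fact 4.1, whenever $\varepsilon(a,b)$ holds in a pair, some formula detects $(a,b)$. The models of $T$ with a predicate for an elementary substructure form an elementary class, whose countable members are isomorphic to pairs. By compactness, a fixed finite set of detecting formulas suffices for all pairs.

Suppose that a chain as stated exists. By part 1 and saturation there is $a\in\bigcap_iK_i$. Choose $b_i\in M_{i+1}\cap K_i$. After passing to a subsequence, a single formula $\varphi$ detects $(a,b_i)$ over $M_i$ for all $i$, say with $\bar m_i$ in $M_i$.

The formula $\bigwedge_{i<j}\varphi(x,b_i,\bar m_i)$ has its parameters in $M_j$ and is satisfied by $a$. Hence it is satisfied by some $a_j\in M_j$. For $i\ge j$ we have $a_j\in M_i$, so $\varphi(a_j,b_i,\bar m_i)$ fails. Thus $\varphi(a_j,b_i,\bar m_i)$ holds exactly for $i<j$, contradicting stability. ∎

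So far only shift-freeness has been used. Transversals enter in the next proof.

**Proposition 19 (Finiteness of Components).**

1. *No nontrivial automorphism of $\mathfrak C$ has a finite support that is contained in one $M$-component.*
2. *Every $M$-component is finite.*

*Proof.* (1) Let $K$ be an $M$-component and $b\in K$. By Prop. 18.1, $K$ is defined by $\kappa(x,b)$ for some formula $\kappa(x,y)$ over $M$. For each $b'\equiv_M b$, the formula $\kappa(x,b')$ defines the component of $b'$, so any two of these sets are equal or disjoint. By compactness there is a formula $\theta(y)$ over $M$, true of $b$, such that any two of the sets $\kappa(\mathfrak C,b')$ with $\theta(b')$ are equal or disjoint. The nonempty ones are the classes of an equivalence relation $E$ that is definable over $M$ and has $K$ as a class.

Suppose that a nontrivial automorphism has a support of finite size $s$ inside $K$. Let $D$ be the set of elements $d$ in the domain of $E$ that are moved by an automorphism whose support has at most $s$ members, all in the $E$-class of $d$. Because $\Sigma$ is finite, a first-order formula can express that a given permutation of at most $s$ elements, extended by the identity, is an automorphism. Hence $D$ is definable over $M$. It meets $K$ by assumption.

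In $M$, the restriction of $E$ to $D$ has a definable transversal. The same formula, with parameters in $M$, defines a transversal $Z$ in $\mathfrak C$. Let $d$ be the unique member of $Z\cap K$. As $d\in D$, it is moved by an automorphism with support in $K$. That automorphism fixes $M$ pointwise and therefore preserves $Z$. It also preserves $K$. So it fixes $d$, a contradiction.

(2) Let $K$ be an infinite $M$-component. Choose $b\in K$ and a small $M'\succeq M$ that contains $b$. Since $K$ is definable and infinite, saturation gives $K\not\subseteq M'$. By (C2) there is an $M'$-component $K'\subseteq K$.

Choose $c\in K'$, an element $c'\equiv_{M'}c$ with $c'\downarrow_{M'}c$, and an automorphism $\sigma$ over $M'$ that maps $c$ to $c'$. Then $\sigma(K')\ne K'$. Also $\sigma(K)=K$, since $\sigma$ fixes $M\cup\{b\}$. By Prop. 17.2, applied over $M'$, there is an automorphism with support $K'\cup\sigma(K')\subseteq K$. By part 1, $K'$ is infinite.

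The argument can now be repeated with $M'$ and $K'$, and so on. This produces a chain that is excluded by Prop. 18.2. ∎

### 6.4 From Finite Components to Cells

**Proposition 20 (Existence of a Layering).** *Every model of $T$ has a definable layering.*

*Proof.* We first show that $T$ is weakly minimal. Let $M\preceq N$ be small models and $a\notin N$. If the $M$-component of $a$ met $N$, it would be a finite set definable over $N$, by Props. 18.1 and 19.2, and would thus be contained in $N$. Hence $a\downarrow_M N$ by (C1). By Fact 4.2, the type of $a$ over $N$ is determined by its type over $M$. So $T$ is weakly minimal, and by Fact 5.2 we can apply Fact 6.

Let $M$ be any model of $T$. There are finitely many definable mutually algebraic sets $Y_1,\dots,Y_l$ such that, for each $R\in\Sigma$, the atom $R(\bar x)$ is equivalent to a Boolean combination of conditions $\bar x'\in Y_j$. Join two distinct elements if they occur together in a tuple of some $Y_j$. This graph is definable and has bounded degree. By Prop. 16.2 its connected components have bounded diameter. They are therefore the classes of a definable equivalence relation $E$, and their size is at most some number $k$. We take them as cells.

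For $i=1,\dots,k$, let $Z_i$ be a definable transversal of $E$ restricted to $M\setminus\bigcup_{j<i}Z_j$. Give the members of $Z_i$ the number $i$. Each element receives a number, and the members of a cell receive different numbers. Let the layer of an element be determined by:

- its number;
- for each $j$, the set of number sequences of those tuples of $Y_j$ that lie in its cell.

This yields finitely many definable layers, and (L1) holds. A tuple can belong to $Y_j$ only if its entries share a cell, and in that case its membership is determined by their layers. This gives (L2). ∎

The proof of Theorem 9 is now complete. The passage from mutually algebraic relations with bounded connected components to cells is due to Braunfeld and Laskowski [6]. The transversals are what makes the layers definable.

## 7 Computational Consequences and Limits

### 7.1 Computing Witnesses and Recognizing Witnessed Theories

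**Proposition 21 (Solving Modulo a Witnessed Theory).** *Let $T$ be witnessed.*

1. *If $T$ is recursively enumerable, a witness can be computed for every monadic SP.*
2. *If $T$ is a single sentence, it is decidable whether a monadic SP has a solution modulo $T$.*

*Proof.* (1) A candidate $\mathbf G$ is a witness if and only if the first-order entailment $T\models F\to\exists\mathbf u\,F[\mathbf G]$ holds. A search through candidates and proofs terminates by (b).

(2) Compute a witness $\mathbf G$. The SP has a solution if and only if $T\models\exists\mathbf u\,F[\mathbf G]$. Since this entailment is semi-decidable, it suffices to show that it has a finite countermodel whenever it fails.

Take any countermodel with a layering. Split the layers and translate $T\wedge\neg\exists\mathbf u\,F[\mathbf G]$ as in the proof of Prop. 13, obtaining a sentence of quantifier rank at most $q$, with $q\ge1$. Keep $q$ cells of each shape, or all of them if there are fewer. The translation of atoms is quantifier-free, so it remains correct in this finite substructure. By Prop. 12, the substructure is a countermodel. ∎

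Since the other unknowns can serve as side predicates, witnesses also allow monadic quantifiers to be eliminated one at a time, from the inside out. Modulo a witnessed theory, every monadic second-order formula is thus equivalent to a first-order formula.

Statements (a)–(c) each make a demand on infinitely many problems. Statement (e) shows that a single first-order proof can certify all of them.

**Proposition 22 (Recognizing Witnessed Sentences).** *The set of sentences that are witnessed, each over the vocabulary of the predicates occurring in it, is recursively enumerable and undecidable.*

*Proof.* For a given finite list of formulas, a first-order sentence expresses that they define a layering for some values of their parameters. By compactness, (e) holds if and only if $T$ entails a finite disjunction of such sentences. This condition is recursively enumerable.

For a relational sentence $A$, let $U$ and $S$ be fresh predicates. Let $T_A$ state that $U$ is nonempty, that $A$ holds relativized to $U$, and that $S$ is the graph of a shift on the complement of $U$. If $A$ is unsatisfiable, then $T_A$ has no models and is witnessed. Otherwise $T_A$ has a model and is not shift-free. ∎

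### 7.2 The Role of the Hypotheses

Theorem 9 assumes unary unknowns, permits parameters and requires a finite vocabulary. We examine these three points in turn. Definition 2 and Prop. 3 extend verbatim to unknowns of any arity, with a sequence of argument symbols in place of $x$.

**Proposition 23 (Binary Unknowns, Witnesses without Parameters).** *Let $T$ have an infinite model.*

1. *Some pure SP with unknowns of arity at most two has no witness modulo $T$.*
2. *Some pure monadic SP has no witness modulo $T$ in which $\mathbf u$ is empty.*

*Proof.* Both claims are clear if (a) fails, so assume that $T$ is witnessed.

(1) In an infinite model, "$p$ is the graph of a shift" can be satisfied. By (d) no definable relation satisfies it.

(2) Take a layering of an infinite model. Exchanging two cells of equal shape, layer by layer, is an automorphism. A finite set that is definable without parameters therefore lies in the union of the cells whose shape occurs finitely often. This union has some finite size $k$. The SP "$p$ has exactly $k+1$ elements" then has no witness without parameters. ∎

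**Example 24 (An Infinite Vocabulary).** Let $T$ state that $E$ is an equivalence relation on the universe and that $P_1,P_2,\dots$ are pairwise disjoint transversals of it. Then (a) holds, while (b) and (c) fail.

For the failure, take a model with infinitely many classes, each having exactly two elements outside all $P_i$, and name these elements by a side predicate $Q$. Exchanging the two in any one class is an automorphism. So the restriction of $E$ to $Q$ has no definable transversal.

For (a), let sets $\mathbf P$ satisfy a pure SP that mentions only $E,P_1,\dots,P_n$. Trade its free individual symbols for singleton predicates, and let $q\ge1$ bound the resulting quantifier rank. The *color* of an element records which of the unary predicates of this formula hold of it. The *profile* of a class counts each color up to $q$. By the Ehrenfeucht–Fraïssé game, the truth of the formula depends only on the number, up to $q$, of classes with each profile.

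Every class is infinite. Within any one class we can therefore make each member of $\mathbf P$ finite or cofinite without changing the profile. If there are finitely many classes, this gives definable values. Otherwise some profile occurs infinitely often. Boolean combinations of finitely many $P_i$ realize that profile simultaneously in all classes that avoid the singleton predicates. We use it as the default, as in Prop. 13, and treat the finitely many exceptional classes individually. Proposition 3, whose proof does not use finiteness of $\Sigma$, now gives a witness.

## 8 Conclusion

Relational monadic formulas are the classical setting in predicate logic where both elimination and solving succeed. For unary unknowns, finite vocabularies and relaxed substitutibility, Theorem 9 shows how far a background theory can extend that setting: points may be replaced by bounded cells with definably distinguished members, and nothing more. Schröder's criterion and the existence of witnesses have the same range, and witnesses for pure problems already guarantee witnesses in the presence of arbitrary side predicates.

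Three questions remain open here. Our use of Schröder's criterion depends on side predicates, and we do not know which theories satisfy it for pure problems alone. The proof also depends on compactness, so it does not classify arbitrary classes of finite structures. Finally, Prop. 21 finds witnesses by search. The counting argument of Sect. 4 suggests a direct rewriting procedure in the manner of Behmann, with explicit bounds on witness size and on the number of parameters.
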